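\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\erf}{erf}
\newtheorem{result}{Result}[section]
\newtheorem{remark}[result]{Remark}

\title{A short proof of the myopic selection schedule\\ for online active learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the online learning of a half-space from high-dimensional Gaussian data, when the learner pays for both its mistakes and its label queries. Cui, Mignacco and Mori found that the greedy policy queries the samples whose margin lies below a threshold, and that under Adatron training this threshold decays as an explicit constant over time. Their derivation postulates an asymptotic regime, approximates double Gaussian integrals within it, and solves the resulting consistency equations. We give a short proof that needs none of these steps. The threshold is inversely proportional to the cotangent of the angle between the weights and the ground truth, and this cotangent solves a scalar differential equation whose right-hand side is positive and has a positive limit. It therefore grows linearly. The argument also yields a closed form for the constant, a sharper remainder, and the logarithmic growth of the cost.
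\end{abstract}

\section*{Introduction}

When labels are expensive, a learner facing a stream of data has to weigh the price of a query against the risk of a wrong prediction. As the model improves, fewer samples remain doubtful enough to be worth that price. How fast should the set of queried samples shrink?

\citet{cmm} answer this question, constant included, for a linear classifier trained with the Adatron rule \citep{anlauf} on Gaussian data in high dimensions. Their central analytical statement, Result~4.1, describes the \textit{myopic} policy, which minimizes the expected cost of the current round. This policy queries the samples of margin at most $\kappa_t^\circ$, with $\kappa^\circ_t\sim\sqrt{q_0}\,c(\Delta)/t$ at learning rate $2$. Here $\Delta$ is the price of a query and $q_0$ the normalized squared norm of the initial weights. The derivation (their App.~C) assumes that $t\kappa_t^\circ$ converges, and that the ratio of $\kappa_t^\circ$ to the angle $\theta_t$ between the weights and the ground truth has a nonzero limit. It then expands the dynamics at small angle and determines both limits self-consistently. That the trajectory reaches this regime remains an assumption.

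In this note we follow the variable $r_t=\cot\theta_t$, which already appears in the probability of a mistake. In this variable the decay law reduces to an elementary fact: \textit{a point moving at a positive speed that tends to $\lambda>0$ is, at time $t$, at position about $\lambda t$}. Our \textbf{main contributions} are:
\begin{itemize}
\item We prove Result~4.1 of \citet{cmm} in full, by one Gaussian conditioning and one change of variables (App.~\ref{app:main}). No ansatz is made. The remainder improves from $o(1/t)$ to $O(1/t^2)$, and $c(\Delta)$ is obtained in closed form.
\item We deduce in a few lines the large-time behavior of the error, the queries and the mistakes (their Remark~4.2).
\item For completeness, we also prove the high-dimensional limit (their Result~2.1), and show that the intermediate-margin shape of the budgeted policy (their Result~3.1) holds at every learning rate. The main proof uses neither.
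\end{itemize}

\subsection*{Related works}

\paragraph{Online learning in high dimensions.} Describing online learning by ordinary differential equations (ODEs) on summary statistics is classical \citep{biehl,saad}. Closest to our method is the analysis of the Adatron rule without selection \citep{biehl,mace}. There, the dynamics is written in terms of the norm and the angle, the norm is conserved at learning rate $2$, and the error decays as $1/t$. Measuring margins in units of $\tan\theta$ goes back at least to \citet{kinouchi}. We apply these ideas to the myopic policy, whose selection window is constant in those units. Our proof of the ODE limit follows the standard martingale and Gr\"onwall method \citep{darling}.

\paragraph{Margin-based selection.} The myopic decision is the reject rule of \citet{chow}, with a query in the role of a rejection. This step is the same in our proof and in that of \citet{cmm}. \citet{dasgupta} and \citet{yan} prove logarithmic label complexity for the Adatron update, with inner and intermediate bands of margins respectively. \citet{diakonikolas} use $\tan\theta$ to measure the progress of this update in self-directed learning. These three works concern other selection rules and do not determine sharp constants. We know of no derivation of the myopic schedule besides that of \citet{cmm}.

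\section{Problem setup}

\paragraph{Online active classification.} The samples $x_i\sim\mathcal N(0,I_d/d)$ are independent, and independent of the initial weights $w_0$. A ground truth $\beta$ with $\|\beta\|^2=d$ assigns them the labels $\sgn(\omega_i^*)$, where $\omega_i^*=\langle\beta,x_i\rangle$. At round $i$ the learner sees the margin $\omega_i=\langle w_i,x_i\rangle$. With probability $p_i(\omega_i)$ it queries the label ($\sigma_i=1$), and otherwise it predicts $\sgn(\omega_i)$ ($\sigma_i=0$). The Adatron update with learning rate $\eta>0$ is
\begin{equation}\label{eq:update}
w_{i+1}=w_i-\eta\,\sigma_i\chi_i\,\omega_i x_i,\qquad \chi_i=\ind[\omega_i\omega_i^*<0].
\end{equation}

\paragraph{Cost metrics.} The normalized numbers of queries and mistakes are $\cQ=\frac1d\sum_i\sigma_i$ and $\cM=\frac1d\sum_i(1-\sigma_i)\chi_i$, where the sums run over past rounds. The cumulative cost is $\cR=\cM+\Delta\cQ$, with $0<\Delta<1/2$ as in \citet{cmm}. A policy is \textit{myopic} if it minimizes the expected increment of the objective, given the current weights, among all measurable $p:\mathbb R\to[0,1]$. Policies that agree almost everywhere are identified.

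\paragraph{Notation.} We write $G$ and $\Phi$ for the density and distribution function of a standard normal variable $v$, and set
\[
\psi(s)=\E[(v-s)_+]=G(s)-s\Phi(-s)>0,\qquad
z=\Phi^{-1}(1-\Delta)=\sqrt2\,\big|\erf^{-1}(2\Delta-1)\big|>0.
\]

\section{Scalar description of the training dynamics}

Let $m=\langle w,\beta\rangle/d$ and $q=\|w\|^2/d$. Given $w$, the pair $(\omega,\omega^*)$ is centered Gaussian, with variances $q$ and $1$ and covariance $m$. Expectations below refer to this law. We define the angle, its cotangent and the normalized margin by
\[
\theta=\arccos\frac{m}{\sqrt q},\qquad r=\cot\theta=\frac{m}{\sqrt{q-m^2}},\qquad u=\frac{|\omega|}{\sqrt q}.
\]
The variable $u$ has density $2G$ on $(0,\infty)$, and the generalization error is $\varepsilon_g=\theta/\pi$. On the time scale $t=i/d$, the mean increments of \eqref{eq:update} give the ODEs studied by \citet{cmm}:
\begin{equation}\label{eq:ODEs}
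\dot m=\eta\,\E\big[p\chi|\omega\omega^*|\big],\qquad
\dot q=\eta(\eta-2)\,\E\big[p\chi\omega^2\big],\qquad
\dot\cQ=\E[p],\qquad
\dot\cM=\E[(1-p)\chi].
\end{equation}
Here $p=p_t(\omega)$ and $\chi=\ind[\omega\omega^*<0]$. We start from $\cQ_0=\cM_0=0$ and any $0\le m_0<\sqrt{q_0}$. Random initialization corresponds to $m_0=0$.

\begin{result}[High-dimensional limit]\label{res:limit}
Let the initial statistics converge in probability to $(m_0,q_0)$ as $d\to\infty$. Suppose that either
\begin{enumerate}
\item[(i)] the policies are prescribed in advance, and the one used at round $\lfloor td\rfloor$ converges to $p_t(\omega)$ for almost every $(t,\omega)$; or
\item[(ii)] each round uses the rule $p=\ind[ru\le z]$, evaluated at the current weights.
\end{enumerate}
Then \eqref{eq:ODEs} has a unique solution on $[0,\infty)$, and it satisfies $q_t>m_t^2$. The statistics $(m,q,\cQ,\cM)$ at round $\lfloor td\rfloor$ converge to it in probability, uniformly on bounded time intervals.
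\end{result}

This is proved in App.~\ref{app:limit}. As in \citet{cmm}, the remaining statements are about the system \eqref{eq:ODEs}.

\section{Minimizing the cumulative cost}

We now state the main result, proved in App.~\ref{app:main}.

\begin{result}[Myopic policy for the cumulative cost]\label{res:main}
For every $\eta>0$, the policy minimizing $\dot\cR_t$ is $p_t^\circ(\omega)=\ind[|\omega|\le\kappa_t^\circ]$, with
\begin{equation}\label{eq:kappa}
\kappa_t^\circ=\frac{z\sqrt{q_t}}{r_t}
=\sqrt{q_t}\,\sqrt{2(q_t/m_t^2-1)}\;\big|\erf^{-1}(2\Delta-1)\big|.
\end{equation}
Here $(m_t,q_t)$ solves \eqref{eq:ODEs} under $p^\circ_t$, and $\kappa_t^\circ=\infty$ if $m_t=0$. For $\eta=2$, as $t\to\infty$,
\begin{equation}\label{eq:decay}
r_t=\lambda t+O(1),\qquad
\kappa_t^\circ=\frac{\sqrt{q_0}\,c(\Delta)}{t}+O\Big(\frac1{t^2}\Big),\qquad c(\Delta)=\frac z\lambda,
\end{equation}
where
\begin{equation}\label{eq:lambda}
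\lambda=4G(0)\int_0^z s\,\psi(s)\,\dd s>0.
\end{equation}
\end{result}

The number $\lambda$ is thus the limiting speed of $\cot\theta_t$. Evaluating the integral gives
\begin{equation}\label{eq:closed}
c(\Delta)=\frac{3\pi z}{2\big[1-(1-z^2)e^{-z^2/2}-\sqrt{2\pi}\,\Delta z^3\big]}.
\end{equation}
We check in App.~\ref{app:constant} that this is the constant of \citet{cmm}. For $\Delta=0.2$ and $q_0=0.1$ it gives $\sqrt{q_0}\,c(\Delta)\approx2.526$, where they report approximately $2.52$. The linear growth of $r_t$ also determines all the cost metrics (App.~\ref{app:costs}).

\begin{remark}\label{rem:costs}
Under the myopic policy with $\eta=2$, as $t\to\infty$,
\[
\varepsilon_{g,t}=\frac1{\pi\lambda t}+O\Big(\frac1{t^2}\Big),\qquad
(\cQ_t,\cM_t,\cR_t)=\frac{2G(0)}{\lambda}\,\big(z,\ \psi(z),\ G(z)\big)\ln t+O(1).
\]
In particular, $\varepsilon_{g,t}\asymp\exp\big(-\sqrt{\pi/2}\;\cQ_t/c(\Delta)\big)$.
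\end{remark}

\section{Minimizing the final error}

To handle a labeling budget, \citet{cmm} attach a multiplier $\nu>0$ to the queries and minimize $\dot\varepsilon_g+\nu\dot\cQ$. They report that the selected margins form a band over a broad range of parameters. The variable $ru$ shows that no restriction is needed (App.~\ref{app:budget}).

\begin{result}[Myopic policy under a query budget]\label{res:budget}
For all $\eta,\nu>0$ and $0\le m<\sqrt q$, the minimizer of $\dot\varepsilon_g+\nu\dot\cQ$ is $\ind[S(\omega)+\nu<0]$, where
\[
S(\omega)=-\frac{\eta}{\pi}\,u\Big[G(ru)-\frac\eta2\,ru\,\Phi(-ru)\Big].
\]
If $m>0$, it either selects nothing or equals $\ind[a\le|\omega|\le b]$, where $0<a<b<\infty$ are the only positive roots of $S+\nu$. If $m=0$, it has the same form with $b=\infty$.
\end{result}

\section*{Conclusions}

The myopic learner queries a sample exactly when $u\cot\theta\le z$. Because this window is fixed, $\cot\theta$ grows at an asymptotically constant speed. The $1/t$ decay of the threshold and of the error, and the logarithmic growth of the cost, all follow from this one fact.

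\subsection*{Limitations and perspectives}

As in \citet{cmm}, the limit $d\to\infty$ is taken before $t\to\infty$, and the myopic threshold depends on an overlap that the learner does not observe. We do not address their numerically optimized schedules, their comments on two-layer networks, or their conjecture for the logistic loss. The angle equation \eqref{eq:angle} holds for arbitrary policies, and may help in studying the optimized schedules analytically.

\appendix

\section{Myopic schedule for the cumulative cost}

\subsection{Proof of Result \ref{res:main}}\label{app:main}

\paragraph{The policy.} Write $\omega^*=\cos\theta\;\omega/\sqrt q+g\sin\theta$, with $g$ standard normal and independent of $\omega$. Then $v=-\sgn(\omega)g$ is also standard normal and independent of $\omega$, and $\sgn(\omega)\,\omega^*=(ru-v)\sin\theta$. So a mistake is the event $v>ru$, and
\begin{equation}\label{eq:cond}
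\E[\chi\mid\omega]=\Phi(-ru),\qquad \E\big[\chi|\omega^*|\bigm|\omega\big]=\psi(ru)\sin\theta.
\end{equation}
Hence $\dot\cR=\E[\Phi(-ru)]+\E\big[p\,(\Delta-\Phi(-ru))\big]$. As $\Delta=\Phi(-z)$, the unique minimizer is $p=\ind[ru\le z]$. Since $\dot m\ge0$, we have $r_t\ge0$, so this is the threshold rule \eqref{eq:kappa}.

\paragraph{The equation for $r$.} Let $\eta=2$. Then $q=q_0$ is constant and $m=\sqrt{q_0}\cos\theta$. By \eqref{eq:cond}, the equation for $m$ reads $-\dot\theta=2\,\E[p\,u\,\psi(ru)]$ after division by $\sqrt{q_0}\sin\theta$. Since $\dot r=-(1+r^2)\dot\theta$,
\[
\dot r=V(r),\qquad V(r)=2(1+r^2)\,\E\big[u\,\psi(ru)\,\ind[ru\le z]\big].
\]
The function $V$ is positive on $[0,\infty)$, and continuous there by dominated convergence.

\paragraph{The decay.} For $r>0$, substitute $s=ru$. Using $|G(x)-G(0)|\le x^2$, we get
\[
V(r)=4\Big(1+\frac1{r^2}\Big)\int_0^z s\,\psi(s)\,G(s/r)\,\dd s=\lambda+O(r^{-2})\qquad(r\to\infty).
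\]
Thus $1/V-1/\lambda$ is integrable on $[0,\infty)$. Separating variables, the solution is unique, exists for all $t\ge0$, and satisfies
\[
t=\int_{r_0}^{r_t}\frac{\dd r}{V(r)}=\frac{r_t}{\lambda}+O(1).
\]
Inserting $r_t=\lambda t+O(1)$ into $\kappa_t^\circ=z\sqrt{q_0}/r_t$ gives \eqref{eq:decay}. \qed

\subsection{Proof of Remark \ref{rem:costs}}\label{app:costs}

The error is $\frac1\pi\arctan(1/r)=\frac1{\pi r}+O(r^{-3})$. The same substitution $s=ru$, together with $\int_z^\infty\Phi(-s)\,\dd s=\psi(z)$, gives
\begin{align*}
\dot\cQ&=\frac2r\int_0^zG(s/r)\,\dd s=\frac{2G(0)\,z}{r}+O(r^{-3}),\\
\dot\cM&=\frac2r\int_z^\infty\Phi(-s)\,G(s/r)\,\dd s=\frac{2G(0)\,\psi(z)}{r}+O(r^{-3}).
\end{align*}
Both rates are at most $1$ at all times. It remains to integrate $1/r_t=1/(\lambda t)+O(t^{-2})$ and to note that $\psi(z)+\Delta z=G(z)$. \qed

\subsection{Identification of the constant}\label{app:constant}

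The function $G(0)+(s^2-1)G(s)-s^3\Phi(-s)$ vanishes at $0$ and has derivative $3s\psi(s)$. This turns \eqref{eq:lambda} into \eqref{eq:closed}.

\citet{cmm} express the constant as $\sqrt8\,z/|\phi(z)|$, where
\[
\frac{\phi(z)}{4G(0)}=\frac2{\sqrt\pi}\Big[1-e^{-z^2/2}+\sqrt{2\pi}\,z\,\Phi(-z)\Big]
-\int_0^\infty x^2\Big[\Phi\big(-\tfrac x{\sqrt2}\big)-\Phi\big(-z-\tfrac x{\sqrt2}\big)\Big]\dd x.
\]
The right-hand side vanishes at $z=0$, and its derivative is
\[
\sqrt8\Big[\Phi(-z)-\int_0^\infty y^2G(z+y)\,\dd y\Big]
=\sqrt8\,\big[\Phi(-z)-(1+z^2)\Phi(-z)+zG(z)\big]=\sqrt8\,z\,\psi(z).
\]
Hence $\phi(z)=\sqrt8\,\lambda$, and the two constants agree.

\section{Myopic policy under a query budget}\label{app:budget}

We prove Result \ref{res:budget}. Differentiating $\cos\theta=m/\sqrt q$ and using \eqref{eq:ODEs} and \eqref{eq:cond} gives, for any $\eta$ and any policy,
\begin{equation}\label{eq:angle}
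-\dot\theta=\eta\,\E[p\,u\,\psi(ru)]-\frac{\eta(\eta-2)}2\,r\,\E[p\,u^2\Phi(-ru)]
=\eta\,\E\Big[p\,u\Big(G(ru)-\frac\eta2\,ru\,\Phi(-ru)\Big)\Big].
\end{equation}
So $\dot\varepsilon_g+\nu\dot\cQ=\E[p\,(S+\nu)]$, which is minimized by $p=\ind[S+\nu<0]$. If $r=0$, then $S$ is a negative multiple of $|\omega|$ and the claim follows.

If $r>0$, a sample is selected when $h(ru)>\pi\nu r/\eta$, where $h(s)=sG(s)-\frac\eta2s^2\Phi(-s)$. We compute
\[
\frac{h'(s)}s=\frac{G(s)}s+\Big(\frac\eta2-1\Big)sG(s)-\eta\,\Phi(-s),\qquad
\Big(\frac{h'(s)}s\Big)'=\frac{G(s)}{s^2}\Big[\Big(1-\frac\eta2\Big)s^4+\Big(\frac{3\eta}2-2\Big)s^2-1\Big].
\]
The last bracket has at most two positive roots, and $h'(s)/s\to0$ at infinity. By Rolle's theorem, $h'$ has at most two positive zeros. Moreover $h(0)=h(\infty)=0$ and $h'(0)>0$. Therefore $h$ rises strictly to a maximum and then falls strictly. If it rises again, it does so towards $0$, through negative values. Each set $\{h>\ell\}$ with $\ell>0$ is thus either empty or a bounded interval, whose two endpoints are the only solutions of $h=\ell$. \qed

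\section{Derivation of the ODEs}\label{app:limit}

We prove Result \ref{res:limit}. Write \eqref{eq:ODEs} as $\dot X=F_t(X)$, for $X=(m,q,\cQ,\cM)$ in the open set $D=\{q>m^2\}$.

\paragraph{Regularity.} For a fixed policy, each component of $F_t$ is the integral of a function of size $O(1+\omega^2+\omega^{*2})$ against the Gaussian density of $(\omega,\omega^*)$. Differentiating that density in $(m,q)$ shows that $F_t$ is locally Lipschitz on $D$, uniformly over policies. In case (ii) the policy also varies. It equals $\ind[k|\omega|\le1]$, where $k=\max(r,0)/(z\sqrt q)$ is locally Lipschitz on $D$. At fixed $(m,q)$, the drift is continuous in $k\ge0$, and its derivative in $k>0$ is $O\big(k^{-2}(1+k^{-2})e^{-1/(2qk^2)}\big)$. This is bounded in $k$, locally uniformly on $D$. So $F_t$ is locally Lipschitz in both cases, and the ODE has a unique maximal absolutely continuous solution $\bar X_t$.

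\paragraph{Global existence.} Along this solution, $r\ge0$ and $|\dot q|\le|\eta(\eta-2)|\,q$. By \eqref{eq:angle},
\[
\dot r\le\eta(1+r^2)\,\E[u\,G(ru)]=\eta/\pi.
\]
On bounded time intervals the solution therefore stays in a compact subset of $D$, so it is global.

\paragraph{Concentration.} Fix $T$. Let $K\subset D$ be the closed $\delta$-neighborhood of $\{\bar X_t:t\le T\}$, for a small $\delta>0$, and let $L$ be a Lipschitz constant of all the $F_t$ on $K$. Let $X_i$ denote the statistics at round $i$, and $\tau$ the first round with $X_i\notin K$. By \eqref{eq:update}, $X_{i+1}-X_i=H_i/d$, where
\[
H_i=\Big(\eta\sigma_i\chi_i|\omega_i\omega_i^*|,\ \ \eta(\eta\|x_i\|^2-2)\sigma_i\chi_i\omega_i^2,\ \ \sigma_i,\ \ (1-\sigma_i)\chi_i\Big).
\]
Let $F^{(i)}$ be the drift \eqref{eq:ODEs} for the rule used at round $i$. Condition on the past, with $i<\tau$. Then $H_i$ has second moment $O(1)$. Its mean is $F^{(i)}(X_i)+O(d^{-1/2})$, by Cauchy--Schwarz and $\E(\|x_i\|^2-1)^2=2/d$. By Doob's $L^2$ inequality, the partial sums of the centered increments up to round $\min(\tau,Td)$ are uniformly $O(d^{-1/2})$ in probability. Furthermore,
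\[
\int_0^T\big|F^{(\lfloor td\rfloor)}(\bar X_{\lfloor td\rfloor/d})-F_t(\bar X_t)\big|\,\dd t\longrightarrow0
\]
by dominated convergence. The errors $e_j=|X_j-\bar X_{j/d}|$ thus satisfy
\[
e_j\le\xi_d+\frac Ld\sum_{i<j}e_i\qquad\text{for all }j\le\min(\tau,Td),
\]
where $\xi_d\to0$ in probability. Gr\"onwall's inequality gives $e_j\le\xi_d\,e^{LT}$ for these $j$. With probability tending to one this bound is below $\delta$, which forces $\tau>Td$. The bound then holds for all $j\le Td$. \qed

\end{document}
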